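\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\gA}{\mathsf{A}}
\newcommand{\gC}{\mathsf{C}}
\newcommand{\gG}{\mathsf{G}}
\newcommand{\gT}{\mathsf{T}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Trees mimicked by 2-tree mixtures for group-based models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variety of one phylogenetic tree can lie inside the variety of mixtures on two other trees. Allman, Petrovi\'c, Rhodes, and Sullivant found a 5-taxon example for the Jukes-Cantor (JC) model by computer, and asked for which trees and models such containments occur. We determine all triples of binary trees with this property for the JC and Kimura 2-parameter (K2P) models. For K2P, containment holds exactly when the two trees arise from the third by nearest neighbor interchanges on adjacent edges. For the Kimura 3-parameter (K3P) model, we rule out containment whenever each quartet of the mimicked tree is displayed by one of the other two trees, a condition that is necessary for the first two models. The 5-taxon example turns out to be a degeneration of Fay's identity for elliptic functions. Under K3P the containment for that triple fails by exactly one dimension: it persists on the hypersurface where two adjacent edges determine the same elliptic modulus. The mixtures we construct have edges of length zero.
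\end{abstract}

\section{Introduction}

When data fit a model on a single tree, one would like to conclude that this tree played some part in producing them. Mixtures can make the conclusion false. Matsen and Steel \cite{MS} and \v{S}tefankovi\v{c} and Vigoda \cite{SV} showed that under the 2-state symmetric model, a 2-class mixture on one tree can \emph{mimic} an unmixed distribution on another. Matsen, Mossel, and Steel \cite{MMS} proved that the two trees must then differ by a nearest neighbor interchange (NNI).

For models of DNA, most results point the other way. Allman, Petrovi\'c, Rhodes, and Sullivant \cite{APRS} proved that the trees of a 2-tree JC or K2P mixture are generically identifiable. This has since been extended to the K3P model \cite{HS}, to three JC classes \cite{LS}, and to many classes on trees with common substructure \cite{RS,KS}. An unmixed distribution is not a generic mixture, however, so these theorems do not say whether it can be mimicked.

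Section V of \cite{APRS} takes up that problem by asking when the variety $V_{T_0}$ of a tree lies in the join $V_{T_1}*V_{T_2}$. When it does, no invariant of the mixture can reject data from $T_0$. For JC and K2P it is shown there that every quartet of $T_0$ must be displayed by $T_1$ or $T_2$, and a Gr\"obner basis computation gives one JC containment on five taxa. Two questions are left open. Which triples of trees give containments? Is the phenomenon confined to the JC model?

The closest later work is that of Allman, Rhodes, and Sullivant \cite{ARS}. They explain how mimicking on a small tree extends to larger trees, and construct JC mimicking of a tree by mixtures on its contractions. They also show that JC and K2P mixtures with positive, finite edge lengths cannot mimic a new binary tree. That result does not settle the question for varieties, which contain mixtures with complex parameters, and limits of mixtures whose two terms diverge.

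\medskip

Here we answer the first question completely for JC and K2P, and answer the second in the negative. The JC constructions we need are small variations on those of \cite{APRS,ARS}, so for that model the contribution is the proof that there are no others. The examples for the Kimura models come from a classical source, the three-term identity of Weierstrass \cite{WW}, which is the genus one case of Fay's trisecant identity \cite{Fay}. Its rational, hyperbolic, and elliptic forms correspond to JC, K2P, and K3P. The elliptic form has a modulus that two edges must share, and this is why K3P behaves differently. None of our proofs relies on machine computation.

\medskip

Section \ref{sec:prelim} fixes notation. Section \ref{sec:jck2p} states and proves the classification for JC and K2P, Theorem \ref{thm:main}. Section \ref{sec:k3p} treats K3P, where Theorem \ref{thm:elliptic} gives the hypersurface of mimicked points and Theorem \ref{thm:k3p} excludes containments.

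Our K3P result stops short of a full classification, since it assumes the quartet condition above. Removing that assumption is equivalent to a single statement about 4-taxon trees, given at the end of the paper, which we have not decided.

\section{Preliminaries}\label{sec:prelim}

All trees are unrooted and binary, and $T|_K$ is the tree induced on a set $K$ of leaves. A \emph{clade} is one side of a split. We write caterpillars by listing their leaves in order, so that $12|3|45$ has cherries $\{1,2\}$ and $\{4,5\}$. A tree \emph{separates} two sets of leaves if the subtrees they span are disjoint. If it separates $U$ from each of two intersecting sets, then it separates $U$ from their union. Recall also that a tree is determined by its quartets containing any one fixed leaf \cite{SemSt}.

The next observation appears in \cite{LS}.

\begin{lemma}\label{lem:two}
Suppose two different trees become equal when leaf $i$ is deleted, and also when leaf $j\ne i$ is deleted. Then they differ by one NNI.
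\end{lemma}

\begin{proof}
Delete both leaves. The edge of the resulting tree to which $i$ was attached is the same for both trees, and likewise for $j$. If these two edges were different, they would determine the whole tree. So they coincide, and the three ways of attaching two leaves to one edge differ by NNIs.
\end{proof}

Let $H=\mathbb Z_2\times\mathbb Z_2=\{\gA,\gC,\gG,\gT\}$, with identity $\gA$. A \emph{flow} is a vector $g\in H^n$ with sum $\gA$. An edge $e$ with split $L|R$ carries the element $g_e=\sum_{i\in L}g_i$. In Fourier coordinates \cite{ES,SS}, the K3P model on $T$ is
\begin{equation}\label{eq:param}
q_g=\prod_e a^e_{g_e},\qquad a^e=(1,a^e_\gC,a^e_\gG,a^e_\gT),
\end{equation}
where $g$ ranges over flows. The K2P model requires $a^e_\gG=a^e_\gT$, and the JC model requires $a^e_\gC=a^e_\gG=a^e_\gT$. We write $a^i$ for the vector on the pendant edge to leaf $i$. The \emph{weight} of a path is the product of the $a^e_\gC$ along it.

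The projective variety $V_T$ is the closure of the image of \eqref{eq:param} over $\mathbb C$. Edge vectors with $a^e_\gA\neq1$ give points of the cone over it. The join $V_{T_1}*V_{T_2}$ is the closure of the set of sums of points of the two cones. An edge vector is \emph{stochastic} if it comes from a rate matrix of the model and a length $0\le t<\infty$. Its entries are then positive. Length $0$ gives $(1,1,1,1)$, and we say $(1,0,0,0)$ has infinite length. Convex combinations of distributions with stochastic parameters form the set $\cM_{T_1}*\cM_{T_2}$.

Throughout, $T_0,T_1,T_2$ are trees on the same leaves with $T_0\notin\{T_1,T_2\}$, and we study the containment
\begin{equation}\label{eq:cont}
V_{T_0}\subseteq V_{T_1}*V_{T_2}.
\end{equation}
Setting $g_i=\gA$ for $i\notin K$ is marginalization to $K$, so \eqref{eq:cont} is inherited by induced trees \cite{APRS}. The example of \cite{APRS} is, after relabelling,
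\begin{equation}\label{eq:five}
T_0=12|3|45,\qquad T_1=13|2|45,\qquad T_2=12|5|34.
\end{equation}

Zariski and Euclidean closures of a constructible set agree. Thus for any $P$ in the join there are sequences
$$X_g=\mu\prod_{e\in T_1}x^e_{g_e},\qquad Y_g=\nu\prod_{e\in T_2}y^e_{g_e},\qquad X+Y\to P,$$
with all parameters nonzero and $x^e_\gA=y^e_\gA=1$. We call $(X,Y)$ an \emph{approximation} to $P$, and suppress the sequence index. Neither $X$ nor $Y$ need be bounded. We pass to subsequences without comment, so that the finitely many quantities considered in a proof converge in $\mathbb P^1$, or in the appropriate projective space.

\section{Containments for the JC and K2P Models}\label{sec:jck2p}

For $i=1,2$, let $E_i$ be the set of edges of $T_0$ whose splits do not occur in $T_i$. Thus $|E_i|=1$ exactly when $T_i$ is obtained from $T_0$ by an NNI. This section is devoted to the following classification.

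\begin{thm}\label{thm:main}
Let $T_0,T_1,T_2$ be binary trees on the same taxa, with $T_0\notin\{T_1,T_2\}$.

For the JC model, $V_{T_0}\subseteq V_{T_1}*V_{T_2}$ if, and only if, after possibly interchanging $T_1$ and $T_2$, the set $E_2$ is a single edge $e$, with split $L|R$, and one of the following holds:
\begin{enumerate}
\item[(I)] $L|R$ is a split of $T_1$, with $T_1|_L=T_0|_L$ and $T_1|_R=T_0|_R$;
\item[(II)] $E_1\subseteq\{e_1,e_2\}$, where $e,e_1,e_2$ are the three edges at a vertex.
\end{enumerate}

For the K2P model, $V_{T_0}\subseteq V_{T_1}*V_{T_2}$ if, and only if, $E_1$ and $E_2$ are single edges that are distinct and adjacent.
\end{thm}

In case (I), $T_1$ is any tree bisection and reconnection at $e$, so $E_1$ can be arbitrarily large.

We first construct the mixtures. Linear invariants then restrict the shapes of the trees in the same way for both models. The triples that remain are excluded by nonlinear arguments, one model at a time.

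\subsection{Constructing Mixtures}

If $P$ lies on $T_0$ and the edges of $E_i$ have length $0$, then $P\in V_{T_i}$. As in \cite{ARS}, we decompose the factors of \eqref{eq:param} at one edge or vertex and leave the others unchanged.

\begin{prop}\label{prop:jcsuff}
For the JC model, \eqref{eq:cont} holds in cases (I) and (II).
\end{prop}

\begin{proof}
It suffices to treat points $P$ with parameters in $(0,1)$. Let $\gamma$ be the parameter on $e$.

For (I), write $(1,\gamma,\gamma,\gamma)=\gamma(1,1,1,1)+(1-\gamma)(1,0,0,0)$. The first term gives a point of $V_{T_2}$. The second gives the product of the marginals of $P$ on $L$ and $R$, which lies in $V_{T_1}$. Solutions of this kind were observed for \eqref{eq:five} in \cite{APRS}.

For (II), let $\alpha,\beta$ be the parameters on $e_1,e_2$. We seek classes of sizes $\mu,\nu$ whose parameters on $(e_1,e_2,e)$ are $(1,1,x)$ and $(y_1,y_2,1)$. The conditions are
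$$\mu+\nu=1,\quad \mu+\nu y_1y_2=\alpha\beta,\quad \mu x+\nu y_1=\alpha\gamma,\quad \mu x+\nu y_2=\beta\gamma,\quad \mu x+\nu y_1y_2=\alpha\beta\gamma.$$
Put $p_1=\alpha\gamma(1-\beta)$, $p_2=\beta\gamma(1-\alpha)$, and $p_0=1-\alpha\beta-p_1-p_2>(1-\alpha)(1-\beta)$. A solution is
$$y_i=\frac{p_i}{p_0+p_i},\quad \nu=\frac{(p_0+p_1)(p_0+p_2)}{p_0},\quad \mu=\alpha\beta-\frac{p_1p_2}{p_0},\quad \mu x=\alpha\beta\gamma-\frac{p_1p_2}{p_0}.$$
\end{proof}

For the Kimura models we use a family of edge vectors $\varphi(z,u)$ such that, whenever $c+d=h$ in $H$,
\begin{equation}\label{eq:fay}
\varphi_c(z,u)\,\varphi_d(z',u')=\varphi_h(z,u-u')\,\varphi_d(z+z',u')+\varphi_h(z',u'-u)\,\varphi_c(z+z',u).
\end{equation}
Suppose two adjacent edges have vectors proportional to $\varphi(z,u)$ and $\varphi(z',u')$. If they carry $c$ and $d$, the third edge at their common vertex carries $h$. The first term on the right of \eqref{eq:fay} has no factor depending on $c$, and the second has none depending on $d$. So \eqref{eq:fay} writes $P$ as a mixture of two classes, in each of which one of the two edges has length $0$.

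\begin{prop}\label{prop:k2psuff}
For the K2P model, \eqref{eq:cont} holds if $E_1$ and $E_2$ are distinct adjacent single edges. Moreover, a nonempty open set of stochastic parameters on $T_0$ gives distributions in $\cM_{T_1}*\cM_{T_2}$.
\end{prop}

\begin{proof}
Take
$$\varphi(z,u)=\Big(\coth z+\coth u,\ \ \coth z+\tanh u,\ \ \frac1{\sinh z},\ \ \frac1{\sinh z}\Big).$$
For $c=d=\gA$, equation \eqref{eq:fay} follows by applying $\coth(s+t)(\coth s+\coth t)=1+\coth s\coth t$ to $(z,z')$ and to $(u,-u')$. Since $\tanh u=\coth(u+i\pi/2)$, this covers all $c,d\in\{\gA,\gC\}$. If $c\in\{\gG,\gT\}$, then according as $d\in\{\gA,\gC\}$ or $d\in\{\gG,\gT\}$ the equation reduces to
$$\coth z'-\coth(z+z')=\frac{\sinh z}{\sinh z'\sinh(z+z')}\qquad\text{or}\qquad \coth z+\coth z'=\frac{\sinh(z+z')}{\sinh z\sinh z'}.$$
The remaining case is symmetric.

Dividing $\varphi$ by $\varphi_\gA$ gives $a_\gC=\tanh u/\tanh(z+u)$ and $a_\gG=\sinh u/\sinh(z+u)$. Each pair with $0<a_\gG<a_\gC<1$ arises from unique $z,u>0$, determined by
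$$\sinh^2(z+u)=\frac{a_\gC^2-a_\gG^2}{a_\gG^2(1-a_\gC^2)},\qquad \sinh u=a_\gG\sinh(z+u).$$
So \eqref{eq:fay} applies to a Zariski dense set of parameters, which proves \eqref{eq:cont}.

These edge vectors are stochastic. Fix distinct $u,u'>0$, and give the third edge positive length and positive rates. As $z\to0$ we have $z\varphi(z,w)\to(1,1,1,1)$ for real $w\neq0$. Hence for small $z,z'>0$ both class sizes are positive, and the third edge remains stochastic in both classes. These conditions are open.
\end{proof}

The rational family $\varphi(z,u)=(1/z+1/u,\,1/z,\,1/z,\,1/z)$ also satisfies \eqref{eq:fay}, and gives the JC containment for \eqref{eq:five}.

\subsection{Linear Invariants}

In this subsection and the next, the model is JC or K2P. Call a quartet \emph{bad for $T_i$} if it is displayed by $T_0$ but not by $T_i$.

For an even set $S$ of leaves, let $g(S)$ be the flow equal to $\gG$ on $S$ and $\gA$ elsewhere. Let $\gC_{ij}$ be the flow equal to $\gC$ at $i,j$ and $\gA$ elsewhere. For any flow $g$ and any tree, the edges carrying $\gG$ or $\gT$ form disjoint paths, which pair up the leaves having $g_i\in\{\gG,\gT\}$. Define
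$$(\Delta_{ij}q)_g=q_g-q_{g+\gC_{ij}}.$$
If the tree pairs $i$ with $j$, then adding $\gC_{ij}$ only exchanges $\gG$ and $\gT$ along a path, so this linear form vanishes on its variety. These are invariants of the kind introduced by Lake \cite{Lake}. The next lemma extends the use made of them in \cite{APRS} for four and six taxa.

\begin{lemma}\label{lem:part}
Assume \eqref{eq:cont}. Any family of leaf sets that is pairwise separated by $T_0$ is pairwise separated by $T_1$, or pairwise separated by $T_2$.
\end{lemma}

\begin{proof}
First suppose the sets are pairs, with union $S$, so that they form the pairing of $S$ in $T_0$. If the claim fails, then $T_1$ has a pair $ij$ and $T_2$ has a pair $kl$, neither of which is a pair of $T_0$. The operators $\Delta$ commute, so $(\Delta_{ij}\Delta_{kl}q)_{g(S)}$ vanishes on the join. Let $I$ and $J$ be the nonempty sets of edges of $T_0$ that carry $\gA$ on the paths $ij$ and $kl$. Take $P$ with parameters in $(0,1)$, and let $w(I)=\prod_{e\in I}a^e_\gC$. The value of the form at $P$ is
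$$P_{g(S)}\big(1-w(I)-w(J)+w(I\triangle J)\big)\ge P_{g(S)}(1-w(I))(1-w(J))>0,$$
a contradiction.

In general, a failure for both trees is witnessed by pairs $p,p'$ not separated by $T_1$ and pairs $r,r'$ not separated by $T_2$. Suppose $p$ and $r$ lie in the same set $U$ of the family. Relate two elements of $U$ if their $T_1$-path avoids that of $p'$. Relate them in a second way if their $T_2$-path avoids that of $r'$. These are equivalence relations, each with at least two classes, so some two elements are inequivalent in both. They can replace both $p$ and $r$. After at most two such replacements each set contains at most one chosen pair, and the first case applies.
\end{proof}

The same invariants determine some parameters of an approximation, even an unbounded one. If a tree displays $ij|kl$, say that a further leaf $m$ \emph{hangs from $ij$} when its path to the subtree spanned by $i,j,k,l$ ends on the path $ij$. We call that path the \emph{stalk} of $m$.

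\begin{lemma}\label{lem:transfer}
Let $(X,Y)$ approximate a point $P\in V_{T_0}$ with nonzero parameters. Suppose $ij|kl$ is bad for $T_1$ and displayed by $T_2$, and that the path joining $ij$ to $kl$ in $T_0$ has weight different from $1$. If $m$ hangs from $ij$ in both $T_0$ and $T_2$, then the weight of its stalk in $Y$ tends to its weight in $P$.

If two such leaves $m,m'$ form a cherry in both trees induced on $\{i,j,k,l,m,m'\}$, the same holds for the square of the weight of the common part of their stalks. The roles of $T_1$ and $T_2$ may be interchanged.
\end{lemma}

\begin{proof}
We may assume $T_1$ displays $ik|jl$. Let $g=g(\{i,j,k,l\})$. Then $\Delta_{ik}X$ vanishes at $g$, $g+\gC_{im}$, and $g+\gC_{mm'}$, so $\Delta_{ik}Y\to\Delta_{ik}P$ at these flows. Also $(\Delta_{ik}P)_g\ne0$. For both $Y$ and $P$, the ratio of the second value to the first is the weight of the stalk of $m$. The ratio of the third to the first is the weight of the path $mm'$. Dividing the product of the two stalk weights by the latter gives the last claim.
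\end{proof}

\subsection{From Linear Invariants to Tree Shapes}

We regard $E_1$ and $E_2$ as subgraphs of $T_0$.

\begin{lemma}\label{lem:shape}
Assume \eqref{eq:cont}. Then $E_1$ and $E_2$ have no edge in common. If $F_1$ and $F_2$ are connected components of $E_1$ and $E_2$, then they share a vertex, and one of them is a single edge.
\end{lemma}

\begin{proof}
Lemma \ref{lem:part}, applied to the two sides of a split, gives the first claim.

Suppose $F_1$ and $F_2$ share no vertex. The first edge of the path from $F_1$ to $F_2$ is not in $E_1$. It cuts off, on the side of $F_1$, a clade $Z_1$ of both $T_0$ and $T_1$, on which the two rooted trees differ. So there are $i_1,j_1,k_1\in Z_1$ such that $i_1j_1|k_1l$ is bad for $T_1$ for every $l\notin Z_1$. In the same way we find $i_2,j_2,k_2$ in a clade $Z_2$ disjoint from $Z_1$. The pairs $i_1j_1$, $k_1k_2$, $i_2j_2$ contradict Lemma \ref{lem:part}.

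Let $v$ be the common vertex. By symmetry, assume $F_2$ has just one edge $f$ at $v$. Let $R$ be the clade beyond $f$, let $L',L''$ be the other two clades at $v$, and put $L=L'\cup L''$. Then $R$ is a clade of $T_1$, while $L'$ and $L''$ are clades of $T_2$.

Suppose $|F_2|\ge2$, so that some clade of $T_0$ properly inside $R$ is not a clade of $T_2$. Then $T_0$ and $T_2$ differ on $R\cup\{l\}$ for some $l\in L$, say $l\in L'$. Hence there are $i,j,k\in R$ such that $ij|kl$ is bad for $T_2$ for every $l\in L'$.

Any edge of $F_1$ cuts off a clade $Z$ contained in $L'$ or $L''$. The sets $Z$, $(L\smallsetminus Z)\cup\{k\}$, $\{i,j\}$ are pairwise separated by $T_0$. The first two are not separated by $T_1$, since $Z$ would then be a clade of $T_1$. Unless $Z=L'$, the last two are not separated by $T_2$. By Lemma \ref{lem:part} we have $Z=L'$, so $F_1$ is a single edge.
\end{proof}

Two disjoint subtrees cannot both meet each of two other disjoint subtrees. Hence one of $E_1,E_2$ is connected. Up to interchanging $T_1$ and $T_2$, two situations remain.

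\smallskip
\noindent\emph{The NNI case:} $E_2=\{e\}$. Here $e$ has a split $L|R$ that also occurs in $T_1$. We name the four clades around $e$ so that $T_0$ has the form $L'L''|R'R''$ and $T_2$ has the form $L'R'|L''R''$. Let $e_1,e_2$ be the edges cutting off $L',L''$.

\smallskip
\noindent\emph{The scattered case:} $E_1$ is connected with $|E_1|\ge2$, and $E_2$ consists of two or more disjoint edges, each touching $E_1$. For $F\subseteq E_2$, choose one leaf from each branch hanging from the subtree $E_1\cup F$. The branches hanging from $E_1$ are clades of $T_1$, and the four branches around an edge of $F$ are clades of $T_2$. So for the induced trees, the two sets of missing edges are exactly $E_1$ and $F$. We call this triple the \emph{reduction to $F$}.

\begin{lemma}\label{lem:side}
Assume \eqref{eq:cont} in the NNI case. Then either $T_1|_L=T_0|_L$, or these trees differ by an NNI on the edge $L'|L''$. The corresponding statement holds for $R$.
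\end{lemma}

\begin{proof}
Let $Z$ be a clade of $T_0$ properly contained in $L'$ or $L''$. The sets $Z$, $L\smallsetminus Z$, $R$ are pairwise separated by $T_0$, but $T_2$ does not separate the last two. By Lemma \ref{lem:part}, $Z$ is a clade of $T_1|_L$. So only the split $L'|L''$ can be missing.
\end{proof}

\subsection{The Jukes-Cantor Model}

\begin{prop}\label{prop:jcnni}
For the JC model, in the NNI case \eqref{eq:cont} implies (I) or (II).
\end{prop}

\begin{proof}
Suppose (I) fails, say $T_1|_L\ne T_0|_L$. We claim that $T_1$ agrees with $T_0$ on $L'\cup R$ and on $L''\cup R$. This implies (II). Indeed, a proper clade $Z$ of $L'$ is then separated by $T_1$ from $(L'\smallsetminus Z)\cup R$, and from $L\smallsetminus Z$ by Lemma \ref{lem:side}. So it is a clade of $T_1$. The same holds in $L''$. Clades inside $R$ are retained because $L$ is a clade of $T_1$.

If the claim fails, there is a quartet $sr|kl$ that is bad for $T_1$, with $s\in L$ and $r\in R$, of one of two kinds. Either $k,l\in R$ and $s$ may be any leaf of $L$, or $s,k,l$ lie together in $L'$ or $L''$ and $r$ may be any leaf of $R$. Interchanging $(L',R')$ with $(L'',R'')$ if needed, we may assume $s\in L'$, $r\in R''$, and $k,l\notin L''$. This quartet is displayed by $T_2$.

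Let all parameters of $P$ be $1/2$, and let $(X,Y)$ approximate $P$. Choose leaves $1,2$ from the two maximal proper clades of $L'$, and $3,4$ from those of $L''$. Leaves $3,4$ hang from $sr$ in $T_0$ and $T_2$, and their stalks share just the edge $e_2$. If $y''$ is the parameter of $Y$ on $e_2$, Lemma \ref{lem:transfer} gives
\begin{equation}\label{eq:quarter}
(y'')^2\to1/4.
\end{equation}

Now marginalize to $\{1,2,3,4,r\}$. Both $T_0$ and $T_2$ induce $12|r|34$. Let $y',y''$ be the internal parameters of $Y$ on this tree, and $\rho$ its parameter on the pendant edge to $r$. By Lemma \ref{lem:side}, $T_1$ does not display $12|34$, so we may number the leaves so that $\{2,4\}$ is a cherry of the tree it induces. This remains true with $r$ replaced by $r'\in R'$. So $12|4r'$ is bad for $T_1$, and $r$ hangs from $4r'$ in $T_0$ and $T_2$. By Lemma \ref{lem:transfer}, $\rho$ tends to the weight in $P$ of the path from $r$ to the near end of $e$.

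Evaluate $\Delta_{24}$, which annihilates $X$, at the flows $\gG\gG\gG\gG\gA$, $\gG\gG\gC\gG\gT$, and $\gC\gG\gG\gG\gT$. Let $\kappa$ be the ratio of $Y$ to $P$ at the first of these. After cancelling $\rho$ against its limit, we obtain
$$\kappa(1-y'y'')\to\tfrac34,\qquad \kappa y''(1-y')\to\tfrac18,\qquad \kappa y'(1-y'')\to\tfrac18.$$
The first and third give $\kappa(1-y')\to5/8$. Hence $y''\to1/5$, contradicting \eqref{eq:quarter}.
\end{proof}

\begin{prop}\label{prop:jcscat}
For the JC model, \eqref{eq:cont} fails in the scattered case.
\end{prop}

\begin{proof}
Assume \eqref{eq:cont}, and choose distinct $e,e^*\in E_2$. Let $t_0,t_1$ be the trees induced by $T_0,T_1$ on one leaf from each branch hanging from $E_1$. They have at least five leaves and no nontrivial split in common. Apply Proposition \ref{prop:jcnni} to the reduction to $\{e\}$. In case (I), deleting the leaf beyond $e$ makes $t_0$ and $t_1$ equal. In case (II), $t_0$ has five leaves and that leaf is the middle one.

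The same holds for $e^*$. Case (I) cannot occur for both edges, by Lemma \ref{lem:two}, and neither can (II). So we may take $t_0=12|5|34$, with leaf $5$ beyond $e$ and leaf $1$ beyond $e^*$, where deleting leaf $1$ makes the trees equal. As they share no nontrivial split, we may take $t_1=13|4|25$.

Pass to the reduction to $\{e,e^*\}$, with leaves $0,\dots,6$. Now $T_0$ has clades $\{0,1\}$, $\{0,1,2\}$, $\{3,4\}$, $\{5,6\}$, and $T_1=01|3|4|2|56$. The tree $T_2$ arises by NNIs on the edges cutting off $\{0,1\}$ and $\{5,6\}$, and we may assume it has the cherry $\{1,2\}$.

Give $P$ pendant parameters $1$ and internal parameters $1/2$. In $X$, let $x_i$ be the pendant parameters, $s$ the parameter of the edge cutting off $\{0,1\}$, and $b$ the weight of the path between the neighbors of leaves $3$ and $2$. The quartets $14|56$ and $23|56$ are bad for $T_2$, so Lemma \ref{lem:transfer} gives
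$$x_3\to1,\qquad sx_0\to1/2,\qquad s^2\to1/4.$$
Let $g=g(\{0,1,2,5\})$ and $W=X_g$. Evaluating $\Delta_{12}$, which annihilates $Y$, at $g$, $g(\{1,2,3,5\})$, and $g+\gC_{35}$ gives
$$W(1-sb)\to\tfrac18,\qquad W\,\frac{sx_3}{x_0}\,(1-b)\to0,\qquad Wx_3(b-s)\to\tfrac1{16}.$$
The first two imply $(1-b)/(1-sb)\to0$, so $b\to1$. The ratio of the third expression to the first then tends to $1$, although it must tend to $1/2$.
\end{proof}

\subsection{The Kimura 2-Parameter Model}

The key fact is that both classes of a mixture for \eqref{eq:five} must alter the edge to the middle leaf.

\begin{lemma}\label{lem:middle}
Consider the K2P model on the triple \eqref{eq:five}. Let $P\in V_{T_0}$ have nonzero pendant parameters. Let its vectors on the edges cutting off $\{1,2\}$ and $\{4,5\}$ be $(1,\alpha,\alpha',\alpha')$ and $(1,\beta,\beta',\beta')$, with $\alpha,\alpha',\beta,\beta'$ algebraically independent. Then in no approximation to $P$ does $x^3_\gC$ or $y^3_\gC$ tend to $a^3_\gC$.
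\end{lemma}

\begin{proof}
Rescaling coordinates, we take all pendant parameters of $P$ to be $1$. By symmetry, suppose $y^3_\gC\to1$. Lemma \ref{lem:transfer}, for the quartets $23|45$ and $12|35$, gives $x^1_\gC\to1$ and $y^4_\gC\to1$.

Fix $k,k'\in\{\gA,\gG\}$, and consider the flows $g=(c+k,\,k,\,h,\,d+k',\,k')$ with $c+d=h$. On these, $X_g$ is $x^1_{c+k}x^3_h$ times a function of $d$, and $Y_g$ is $y^3_hy^4_{d+k'}$ times a function of $c$. Therefore
$$N_{hd}:=\frac{x^1_k\,y^4_{k'}\,(X_g+Y_g)}{x^1_{c+k}\,y^4_{d+k'}\,y^3_h}=u_h\xi_d+\eta_c$$
for vectors $u,\xi,\eta$ with $u_\gG=u_\gT$. Average $N$ with its image under the exchange of $\gG$ and $\gT$. It keeps this form, now with $\xi_\gG=\xi_\gT$ and $\eta_\gG=\eta_\gT$ as well. Writing $u_\pm=u_\gA\pm u_\gC$ and $\xi_\pm=\xi_\gA\pm\xi_\gC$, we have
\begin{align*}
D_1&:=(N_{\gA\gA}+N_{\gC\gC}-2N_{\gG\gG})-(N_{\gA\gC}+N_{\gC\gA}-2N_{\gG\gT})=u_-\xi_-,\\
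D_2&:=(N_{\gA\gA}+N_{\gC\gC}-2N_{\gG\gG})+(N_{\gA\gC}+N_{\gC\gA}-2N_{\gG\gT})=u_+\xi_+-4u_\gG\xi_\gG,\\
D_3&:=(N_{\gA\gA}-N_{\gC\gC})+(N_{\gA\gC}-N_{\gC\gA})=u_-\xi_+,\\
D_4&:=(N_{\gA\gA}-N_{\gC\gC})-(N_{\gA\gC}-N_{\gC\gA})=u_+\xi_-,\\
D_5&:=N_{\gA\gG}-N_{\gC\gG}=u_-\xi_\gG,\qquad D_6:=N_{\gG\gA}-N_{\gG\gC}=u_\gG\xi_-,\\
D_7&:=N_{\gA\gG}+N_{\gC\gG}-N_{\gG\gA}-N_{\gG\gC}=u_+\xi_\gG-u_\gG\xi_+.
\end{align*}
These satisfy the exact relations
\begin{equation}\label{eq:quadrics}
D_1D_2=D_3D_4-4D_5D_6,\qquad D_1D_7=D_4D_5-D_3D_6.
\end{equation}

On the other hand, $X+Y\to P$ gives $N_{hd}=w_h\bar a_c\bar b_d\,(1+o(1))$, where
$$w=(1,1,1/y^3_\gG,1/y^3_\gG),\qquad \bar a=(1,\alpha,\bar\alpha,\bar\alpha),\qquad \bar b=(1,\beta,\bar\beta,\bar\beta).$$
Here $\bar\alpha$ is $\alpha'/x^1_\gG$ or $\alpha'x^1_\gG$ according as $k=\gA$ or $\gG$. Likewise $\bar\beta$ is $\beta'/y^4_\gG$ or $\beta'y^4_\gG$ according to $k'$.

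Choose $k,k'$ so that $\bar\alpha$ and $\bar\beta$ are bounded, and put $\theta=\bar\beta/y^3_\gG$. Then $D_5D_6=o(\theta)$, and the first relation in \eqref{eq:quadrics}, divided by $1-\alpha^2$, reads
$$(1+\beta-2\theta)^2=(1-\beta)^2+o(1+|\theta|^2).$$
So $\theta$ tends to $1$ or $\beta$. The second relation, multiplied by $\bar\beta/(\bar\alpha(1-\alpha))$, gives
$$(1+\beta-2\theta)\big(2\bar\beta^2-(1+\beta)\theta\big)+(1-\beta)^2\theta\to0.$$
Thus $\bar\beta^2$ tends to $1$ or $\beta^2$, respectively. In particular $y^4_\gG$ has a finite nonzero limit, so the argument applies to both choices of $k'$. The two values of $\bar\beta$ have product $(\beta')^2$. Hence $(\beta')^4\in\{1,\beta^2,\beta^4\}$, contrary to algebraic independence.
\end{proof}

\begin{prop}\label{prop:k2pnec}
For the K2P model, in the NNI case \eqref{eq:cont} implies $|E_1|=1$.
\end{prop}

\begin{proof}
Suppose $|E_1|\ge2$. If $T_1$ agrees with $T_0$ on $L$ and on $R$, then it arises by moving the two ends of $e$, and an end that moves $k$ steps destroys $k$ splits. So either one end moves at least two steps, or both ends move. Otherwise Lemma \ref{lem:side} applies. In each case we restrict to six leaves, taking a leaf beyond each new point of attachment and one from each adjoining branch. After relabelling, we reach one of the following triples.
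\begin{enumerate}
\item[(1)] $T_0$ has cherries $12,34,56$; $T_1$ has cherries including $24,56$; $T_2=12|5|6|34$.
\item[(2)] $T_0=12|3|4|56$; $T_1=56|1|2|34$; $T_2=12|3|5|46$.
\item[(3)] $T_0=12|3|4|56$; $T_1=13|2|5|46$; $T_2$ has cherries $12,34,56$.
\item[(4)] $T_0=12|3|4|56$; $T_1=13|2|5|46$; $T_2=12|4|3|56$.
\end{enumerate}
Here (1) comes from Lemma \ref{lem:side}, (2) from one end moving at least two steps, and (3) and (4) from both ends moving.

Give $P$ pendant parameters $1$ and algebraically independent internal parameters in $(0,1)$. In case (1), make one exception: set $a_\gC=1$ on the edge cutting off $\{3,4\}$. In each case we contradict Lemma \ref{lem:middle} on a marginal of the form \eqref{eq:five}.

In case (1), Lemma \ref{lem:transfer} for $23|56$ gives $x^4_\gC\to1$. Leaf $4$ is the middle leaf on $\{1,2,4,5,6\}$, and its pendant edge there has weight $1$ in $P$. In case (2), the quartet $12|36$ gives $y^4_\gC\to1$, and $4$ is the middle leaf on $\{1,3,4,5,6\}$. In case (3), the quartet $14|56$ gives $y^3_\gC\to1$, and $3$ is the middle leaf on $\{1,2,3,4,5\}$.

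In case (4) it again suffices to prove $y^3_\gC\to1$, but this takes more work. Write $x_i,y_i$ for the weights of pendant edges, and $y',z,y''$ for the weights of the internal edges of $T_2$ in order. Let $\xi$ be the weight in $X$ of the path from leaf $3$ to the neighbor of leaf $2$. Let $\alpha,\beta$ be the weights in $P$ of the edges cutting off $\{1,2\}$ and $\{5,6\}$. Abbreviate $X_{g(\{i,j\})}$ by $X_{ij}$, and similarly for $Y$ and $P$. The relabelling $i\mapsto7-i$ preserves all three trees. Lemma \ref{lem:transfer}, for $23|45$ and $34|56$, gives
$$x_1\to1,\qquad x_6\to1,\qquad y_1y'\to\alpha,\qquad y_6y''\to\beta.$$
From $X_{34}+Y_{34}\to P_{34}$ and $x_1X_{34}+y_1y'Y_{34}\to\alpha P_{34}$ we get $X_{34}\to0$.

Put $U=X_{24}/P_{24}$, $W=Y_{24}/P_{24}$, and $r=y_6y''/x_6\to\beta$. The flow $g(\{2,4\})$, and its sums with $\gC_{26}$, $\gC_{23}$, and $\gC_{36}$, give
\begin{equation}\label{eq:four}
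U+W\to1,\qquad U+zrW\to\beta,\qquad \xi U+zy_3W\to1,\qquad \xi U+ry_3W\to\beta.
\end{equation}
So $W(1-zr)$ and $y_3W(z-r)$ both tend to $1-\beta$. If $z\to1$, then $y_3\to1$, as required.

Suppose instead that $z\to z_0\in\mathbb P^1\smallsetminus\{1\}$. Then $W$ does not tend to $1$, so $X_{24}$ is bounded away from $0$. By symmetry, so is $X_{35}$. Since $X_{24}X_{35}=X_{25}X_{34}$, it follows that $X_{25}\to\infty$.

The sets $\{\alpha,1/\alpha\}$ and $\{\beta,1/\beta\}$ are disjoint, so by symmetry assume $z_0\notin\{\beta,1/\beta\}$. Solving \eqref{eq:four} gives
$$y_3\to\ell:=\frac{1-z_0\beta}{z_0-\beta},\qquad U\to\frac{\beta(1-z_0)}{1-z_0\beta},\qquad \xi U\to\frac{\beta(z_0-1)}{z_0-\beta},$$
with $\ell$ finite and nonzero. Hence $\xi\to-\ell$. But the flows $g(\{2,5\})$ and $g(\{2,5\})+\gC_{23}$ show that $X_{25}+Y_{25}$ and $\xi X_{25}+y_3Y_{25}$ are bounded. So $(\xi-y_3)X_{25}$ is bounded, a contradiction.
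\end{proof}

We can now assemble the classification.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sufficiency is given by Propositions \ref{prop:jcsuff} and \ref{prop:k2psuff}. Conversely, by Lemma \ref{lem:shape} a containment falls under the NNI case or the scattered case. For JC, apply Propositions \ref{prop:jcnni} and \ref{prop:jcscat}. For K2P, Proposition \ref{prop:k2pnec} excludes the scattered case, by reduction to one edge of $E_2$. In the NNI case it gives $|E_1|=|E_2|=1$. The two edges are distinct and adjacent by Lemma \ref{lem:shape}.
\end{proof}

\section{The K3P Model and Elliptic Curves}\label{sec:k3p}

The K3P model has no linear invariants that distinguish trees, so other methods are needed. For an edge vector $a$ and a 2-element set $I\subset H$, put $a_I=\prod_{c\in I}a_c^2$. Call $a$ \emph{regular} if the four numbers $a_c^2$ are distinct and nonzero, and $a_I\ne a_{H\smallsetminus I}$ for every $I$. Its \emph{modulus} is the cross-ratio
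$$\lambda(a)=\frac{(a_\gA^2-a_\gC^2)(a_\gG^2-a_\gT^2)}{(a_\gA^2-a_\gG^2)(a_\gC^2-a_\gT^2)}.$$
This is the Legendre modulus of the elliptic curve branched over the four points $a_c^2$.

\begin{thm}\label{thm:elliptic}
For the K3P model and the triple \eqref{eq:five}, the intersection $V_{T_0}\cap(V_{T_1}*V_{T_2})$ has codimension one in $V_{T_0}$. If $P\in V_{T_0}$ has nonzero pendant parameters and regular vectors $a,b$ on its internal edges, then
$$P\in\cM_{T_1}*\cM_{T_2}\quad\Longrightarrow\quad\lambda(a)=\lambda(b)\quad\Longrightarrow\quad P\in V_{T_1}*V_{T_2}.$$
\end{thm}

Generic K2P edges all have $\lambda=0$, which explains why no such condition appears in Proposition \ref{prop:k2psuff}.

\begin{thm}\label{thm:k3p}
Let $T_0,T_1,T_2$ be binary trees with $T_0\notin\{T_1,T_2\}$, and suppose every quartet of $T_0$ is displayed by $T_1$ or $T_2$. Then $V_{T_0}\not\subseteq V_{T_1}*V_{T_2}$ for the K3P model.
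\end{thm}

\subsection{Mixtures from Elliptic Functions}

We use standard facts about the Weierstrass functions $\sigma$ and $\wp$ of a lattice $\Lambda$ \cite[Chs.~XX, XXI]{WW}. Put
$$F(z,u)=\frac{\sigma(z+u)}{\sigma(z)\sigma(u)}.$$
There is an additive map $\eta$ on $\Lambda$, which we extend to $\frac12\Lambda$, such that $F(z,u+\omega)=e^{\eta(\omega)z}F(z,u)$ for $\omega\in\Lambda$. The three-term identity of Weierstrass and Fay is
\begin{equation}\label{eq:three}
F(z,u)F(z',u')=F(z,u-u')F(z+z',u')+F(z',u'-u)F(z+z',u).
\end{equation}
(To check it, view the difference of the two sides as a function of $u$. Its residues at $0$ and $u'$ cancel. Its quotient by $F(z,u)$ is elliptic with at most one simple pole, hence constant, and it vanishes at $u=0$.)

Identify $H$ with $\frac12\Lambda/\Lambda$, choose representatives $\omega_c$, and set
$$\varphi_c(z,u)=e^{-\eta(\omega_c)z}F(z,u+\omega_c).$$
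This does not depend on the representatives. Replace $u,u'$ in \eqref{eq:three} by $u+\omega_c,u'+\omega_d$, and multiply by $e^{-\eta(\omega_c)z-\eta(\omega_d)z'}$. The result is \eqref{eq:fay}. These functions are familiar as the coefficients of Baxter's eight-vertex $R$-matrix \cite{Baxter}, and \eqref{eq:three} is the scalar associative Yang-Baxter equation studied by Polishchuk \cite{Pol}.

\begin{lemma}\label{lem:uniform}
If $a$ and $b$ are regular and $\lambda(a)=\lambda(b)$, then for a single lattice $\Lambda$ and a single identification of $H$ with $\frac12\Lambda/\Lambda$, both are proportional to vectors $\varphi(z,u)$.
\end{lemma}

\begin{proof}
For $c\ne\gA$, let $e_c=\wp(\omega_c)$ and $f_c(w)=e^{-\eta(\omega_c)w}F(w,\omega_c)$. Classically, $f_c$ is odd and $f_c^2=\wp-e_c$. For $d\neq\gA$, translation by $2\omega_d$ fixes $f_d$ and negates the other two. From the definitions,
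\begin{equation}\label{eq:ratio}
\varphi_c(z,u)/\varphi_\gA(z,u)=f_c(z+u)/f_c(u).
\end{equation}
By the uniformization theorem for elliptic curves, choose $\Lambda$ and the identification so that $(\infty,e_\gC,e_\gG,e_\gT)$ has the same cross-ratio as $(1,a_\gC^2,a_\gG^2,a_\gT^2)$. The M\"obius map between these quadruples has the form $t\mapsto(p-t)/(q-t)$, with $p\ne q$ and neither equal to any $e_c$. Choose $u,w$ with $\wp(u)=q$ and $\wp(w)=p$. Then $f_c(w)/f_c(u)=\pm a_c$. Replacing $w$ by $\pm w+2\omega_d$, with $d\in H$, realizes all eight patterns of signs. So we may take all signs positive, and put $z=w-u$. The choice of lattice and identification depended only on $\lambda(a)$.
\end{proof}

Some of these mixtures are stochastic. Take $\Lambda$ rectangular and $u\ne u'$ small and positive. Since $f_c'(u)/f_c(u)=-1/u+O(u)$, for small $z>0$ the three ratios \eqref{eq:ratio} have negative logarithms in nearly equal proportion. They therefore come from a K3P rate matrix with positive rates. The last paragraph of the proof of Proposition \ref{prop:k2psuff} now applies unchanged.

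\subsection{A Quartic Invariant}

Let $\tau$ be the automorphism $\gC\mapsto\gG\mapsto\gT\mapsto\gC$ of $H$. We attach signs to $32$ subsets of $H\times H$.

For distinct $j,j'\ne\gA$, a \emph{rectangle of type $(j,j')$} is a set $I\times J$, where $I$ is a coset of $\{\gA,j\}$ and $J$ is a coset of $\{\gA,j'\}$. Its sign is $+$ if $j'=\tau j$, and $-$ otherwise. For $t\in H$, the \emph{transversal} $\{(\tau h+t,\tau^2h+t):h\in H\}$ has sign $-$, and the transversal $\{(\tau^2h+t,\tau h+t):h\in H\}$ has sign $+$. For a $4\times4$ array $p$, define
$$\Phi(p)=\sum_B\operatorname{sign}(B)\prod_{(c,d)\in B}p_{cd},$$
summing over the $24$ rectangles and $8$ transversals.

\begin{lemma}\label{lem:phi}
If $p_{cd}=u_{c+d}\,x_d+v_{c+d}\,y_c$ for vectors $u,v,x,y$, then $\Phi(p)=0$.
\end{lemma}

\begin{proof}
Each $B$ contains exactly one point $(c_h,d_h)$ with $c_h+d_h=h$, for each $h\in H$. For $K\subseteq H$, the coefficient of $\prod_{h\in K}u_h\prod_{h\notin K}v_h$ in $\Phi(p)$ is
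$$\sum_B\operatorname{sign}(B)\prod_{h\in K}x_{d_h}\prod_{h\notin K}y_{c_h}.$$
Translations of $H\times H$ and the map $\tau\times\tau$ preserve $\Phi$, while transposition negates it. So it suffices to consider $K=\emptyset$, $\{\gA\}$, and $\{\gA,\gT\}$.

In the first two cases, a term depends only on $c_\gA=d_\gA$ and the multiset of the $c_h$. The two rectangles with given $I$ and $c_\gA$ cancel, as do the two transversals with given $t$.

For $K=\{\gA,\gT\}$, sum over the four translates of each set. The rectangles of types $(\gT,\gC)$ and $(\gT,\gG)$ each give $\sum_tx_t^2y_ty_{t+\gT}$. Those of types $(\gG,\gT)$ and $(\gC,\gT)$ each give $\sum_tx_tx_{t+\gT}y_{t+\gC}^2$. Those of type $(\gC,\gG)$ and the negative transversals each give $(x_\gA x_\gG+x_\gC x_\gT)(y_\gA y_\gC+y_\gG y_\gT)$. Those of type $(\gG,\gC)$ and the positive transversals each give this last expression with $\gC$ and $\gG$ exchanged. In all four pairs the signs are opposite.
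\end{proof}

For $j\ne\gA$, let $s_j(a)=a_I+a_{H\smallsetminus I}$, where $I=\{\gA,j\}$, and let $t_j=s_{\tau j}-s_{\tau^2j}$. Then $t_\gC(a)=(a_\gA^2-a_\gC^2)(a_\gG^2-a_\gT^2)$, and cyclically. Thus $\sum_jt_j=0$ and $\lambda=-t_\gC/t_\gG$. On the array $p_{cd}=a_cb_d$ the transversals cancel, leaving
\begin{equation}\label{eq:rankone}
\Phi(p)=\sum_js_j(a)t_j(b)=t_\gC(a)t_\gG(b)-t_\gG(a)t_\gC(b).
\end{equation}
So for regular vectors, equality of moduli is necessary for any identity of the shape \eqref{eq:fay}. To reach arbitrary approximations, we need one further observation.

\begin{lemma}\label{lem:rank}
Suppose a sequence of matrices $\xi\otimes\xi'+\zeta'\otimes\zeta$ tends to $p\otimes p'\ne0$, and that $\xi$ and $\zeta$ converge projectively. Then $[\xi]\to[p]$ or $[\zeta]\to[p']$.
\end{lemma}

\begin{proof}
Otherwise there are convergent sequences of linear forms $f,f'$ with $f(\xi)=f'(\zeta)=0$ whose limits are nonzero at $p$ and $p'$, respectively. Applying $f\otimes f'$ gives a contradiction.
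\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:elliptic}]
If $\lambda(a)=\lambda(b)$, Lemma \ref{lem:uniform} and \eqref{eq:fay} place $P$ in the join. Should a term on the right of \eqref{eq:fay} have a pole, perturb $(z',u')$ and use that the join is closed. The parameterization \eqref{eq:param} is finite-to-one on nonzero parameters, so the intersection has codimension at most one.

Conversely, let $(X,Y)$ approximate $P$, and rescale so that the pendant parameters of $P$ are $1$. Take $a$ on the edge cutting off $\{1,2\}$. Fix $c,d\in H$, and arrange the flows with $g_1+g_2=c$ and $g_4+g_5=d$ in a matrix indexed by $g_1$ and $g_4$. On it $P$ is constant, while $X$ and $Y$ have rank one. By Lemma \ref{lem:rank}, one of the vectors $(y^1_gy^2_{g+c})_{g}$ and $(x^4_gx^5_{g+d})_{g}$ tends projectively to $(1,1,1,1)$. Since this holds for every $c$ and $d$, either the first does so for all $c$, or the second does so for all $d$.

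By the symmetry of \eqref{eq:five}, which exchanges $a$ and $b$, assume the second. Then
$$\frac{x^4_j\,x^5_{j+d}}{x^5_d}\to1\qquad\text{for all }j,d\in H.$$
Comparing $d=\gA$ with $d=j$ shows that each $x^5_j$ tends to $\pm1$.

Now fix $k\in H$, and consider the flows $g=(k,\,c+k,\,h,\,h,\,c)$ with $c+d=h$. On these, $X_g$ is $x^2_{c+k}x^5_c$ times a function of $h$ and a function of $d$. Also $Y_g$ is a function of $h$ times a function of $c$. Putting $\xi_c=1/x^2_c$, Lemma \ref{lem:phi} shows that $\Phi$ vanishes on the array
$$p_{cd}=\frac{X_g+Y_g}{x^2_{c+k}\,x^5_c}=\frac{\xi_{c+k}\,a_cb_d}{x^5_c}\,(1+o(1)).$$
Let $M=\max_I|\xi_I|$ and $m_I=\lim\xi_I/M$. Since $|\prod_c\xi_c|\le M$, the eight transversal monomials divided by $M$ have a common finite limit, and they cancel. The limit of $\Phi(p)/M=0$ is therefore
\begin{equation}\label{eq:shift}
\sum_{j\ne\gA}t_j(b)\sum_{I\in H/\{\gA,j\}}a_I\,m_{I+k}=0\qquad\text{for every }k\in H.
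\end{equation}

Multiply \eqref{eq:shift} by the character of $H$ with kernel $I=\{\gA,j\}$, evaluated at $k$, and sum over $k$. Only the $j$th term survives, giving
$$t_j(b)\,(a_I-a_{H\smallsetminus I})\,(m_I-m_{H\smallsetminus I})=0.$$
By regularity, $m_I=m_{H\smallsetminus I}$ for all $I$. The product $m_Im_{H\smallsetminus I}$ is independent of $I$, and some $m_I$ is nonzero. So all the $m_I$ are nonzero and agree up to sign. Equation \eqref{eq:shift} becomes
$$\sum_j\epsilon_j\,s_j(a)\,t_j(b)=0,\qquad \epsilon_j=\pm1.$$
For each choice of signs this is a nontrivial polynomial condition on $a$ and $b$. Thus a generic $P$ is not in the join, and the codimension is exactly one. If $P\in\cM_{T_1}*\cM_{T_2}$, the parameters of $X$ and $Y$ may be taken positive. All the signs then agree, and \eqref{eq:rankone} gives $\lambda(a)=\lambda(b)$.
\end{proof}

\subsection{From Five Leaves to Many}

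\begin{proof}[Proof of Theorem \ref{thm:k3p}]
Restrict to a minimal set $K$ of leaves on which $T_0$ differs from both $T_1$ and $T_2$. The quartet hypothesis gives $|K|\ge5$. Let $K_i$ be the set of leaves whose deletion makes $T_i$ equal to $T_0$, so that $K=K_1\cup K_2$. If $|K_i|\ge2$, then by Lemma \ref{lem:two} $T_i$ is an NNI of $T_0$. In that case $K_i$ consists of those of the four branches that are single leaves, so $|K_i|\le3$. Hence both $K_i$ have size $2$ or $3$, both trees are NNIs of $T_0$, and $|K|\le6$. By the quartet hypothesis the two NNIs are on different edges.

If $|K|=5$, the triple is \eqref{eq:five}, and Theorem \ref{thm:elliptic} applies. If $|K|=6$, then $K_1$ and $K_2$ are disjoint triples, and we may take
$$T_0=12|3|4|56,\qquad T_1=13|2|4|56,\qquad T_2=12|3|5|46.$$
Let $P$ have pendant parameters $1$ and regular internal vectors, with $a$ on the edge cutting off $\{1,2\}$. Suppose $(X,Y)$ approximates $P$.

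For $c\in H$, arrange the flows that carry $c$ on the central edge in a matrix with rows $(g_1,g_2,g_3)$ and columns $(g_4,g_5,g_6)$. On it $P$, $X$, and $Y$ all have rank one. By Lemma \ref{lem:rank}, either the row factor of $X$ tends projectively to that of $P$, or the column factor of $Y$ tends projectively to that of $P$. One alternative holds for two values $c\ne c'$, and by symmetry we assume it is the first.

Let $j=c+c'$. For $X$, the ratio of row $(\gA,c,\gA)$ to row $(j,c,j)$ equals the ratio of row $(\gA,c',\gA)$ to row $(j,c',j)$. For $P$ these ratios are $a_c/a_{c'}$ and $a_{c'}/a_c$. So $a_c^2=a_{c'}^2$, contrary to regularity.
\end{proof}

It remains to describe the case we have not decided. If the quartet hypothesis fails, then on some four leaves $T_0$ differs from both $T_1$ and $T_2$. When $T_1$ and $T_2$ agree there, containment is impossible: the flattening along their common split has rank at most $8$ on the join, and rank $16$ at a generic point of $V_{T_0}$. So the hypothesis can be dropped from Theorem \ref{thm:k3p} if, and only if, $V_{12|34}\not\subseteq V_{13|24}*V_{14|23}$ for the K3P model.

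\end{document}
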